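\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ov}{\overline}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Throughput optimality of single-commodity dynamical flow networks from two boundary conditions, without monotonicity}
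\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Como, Lovisari, and Savla proved that monotone distributed routing is throughput optimal in single-commodity dynamical flow networks. We show that monotonicity is not needed for this. Two conditions on congested states suffice: unless all the links involved in a routing decision are congested, a congested link discharges at capacity, and nothing is routed to a congested link. Let inflows and link capacities be constant and finite, and let each buffer be finite or infinite. If all cut constraints hold strictly, every trajectory enters a fixed compact invariant polytope and no buffer fills up. If some constraint is violated, all the links issuing from the nodes of some cut become congested together. Every trajectory that does not fill a buffer in finite time achieves the max-flow throughput. Trajectories need not converge to an equilibrium. Conversely, a continuous local rule that breaks either condition destabilizes some network whose cut constraints hold strictly. For infinite buffers, we also treat bounded delays in downstream measurements, and time-varying inflows and capacities with uniform means.
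\end{abstract}

\section{Introduction}

The max-flow min-cut theorem identifies the traffic that a network can carry when its flows are planned centrally. In transportation and data networks, flows result instead from many local reactions to congestion. It is then natural to ask which local reactions preserve the capacity of the network.

Como, Lovisari, and Savla \cite{CLS} studied this question for single-commodity dynamical flow networks, whose state is the vector of link densities. Their routing policies satisfy assumptions of two kinds. The first are \emph{boundary conditions}, which apply only when some link is congested, that is, at its finite or infinite buffer capacity. The second is \emph{monotonicity}, a sign condition on the partial derivatives of the flows throughout the state space. Their main theorem is a dichotomy. If all cut constraints hold strictly, no buffer fills up, and strong monotonicity gives a globally attractive equilibrium. If some constraint is violated, the origin side of a cut becomes congested. Monotonicity is a demanding hypothesis: it excludes a drop in the outflow of a crowded link, as well as any tendency of users to follow one another.

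We prove that the boundary conditions alone yield the dichotomy between bounded densities and a congested cut (Theorem~\ref{thm:main}). Inflows and link capacities are assumed constant and finite, and buffers may be any mixture of finite and infinite ones. The policy may be non-monotone, discontinuous, or dependent on time and on the past, as long as it meets the boundary conditions uniformly. Until a buffer fills up, it delivers the max-flow throughput over every time window, up to an arbitrarily small loss of rate and an additive constant. We also prove a converse (Theorem~\ref{thm:converse}). Among continuous local rules, the boundary conditions characterize those that can be used without loss of stability in every network whose other rules satisfy them. Two propositions complete the picture. For locally Lipschitz distributed policies, we determine exactly when a buffer fills up in finite time. For infinite buffers, we treat time-varying inflows and capacities with bounded bursts or uniform means.

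The proofs compare the mass on each set of links with a threshold assigned to that set. The thresholds are chosen so that a set with the largest excess consists of links that are far more congested than all the others (Lemma~\ref{lem:separation}). The boundary conditions then determine, up to a small error, the rate at which that set gains mass. This rate is a supermodular function of the set, which allows the same thresholds to bound densities from above and from below (Lemma~\ref{lem:drift}).

Much of the later stability theory for dynamical flow networks also relies on monotonicity; see \cite{LCS} and the survey \cite{Como}. Among results that avoid it, Nilsson and Coogan \cite{NilssonCoogan} obtain input-to-state stability under inflow conditions that are in general only sufficient, and Nilsson and Como \cite{NilssonComo} prove maximal stability of proportional allocation policies. Both works take the routing matrix as given. In queueing networks, back-pressure is throughput optimal \cite{TE}, also in overload \cite{GT}. Naghshvar, Zhuang, and Javidi \cite{NZJ} prove throughput optimality for a larger class of policies, which respect certain rank orderings of the queues, by means of a piecewise quadratic Lyapunov function.

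The closest precedent for our method is the analysis of local balancing under adversarial injections by Awerbuch, Berenbrink, Brinkmann, and Scheideler \cite{ABBS} and by Anshelevich, Kempe, and Kleinberg \cite{AKK}. The idea of bounding the content of every subset by a function of its size comes from that line of work. Those papers cover even critical load, but they concern specific algorithms that compare neighboring queues. Here no such comparison is prescribed at any uncongested state, and the thresholds are obtained by compactness.

One conclusion of \cite{CLS} does not extend: without monotonicity, trajectories need not converge. Theorem~\ref{thm:main} therefore provides an absorbing polytope and, for distributed policies, an equilibrium. For completeness it also records convergence in the monotone case. That clause is a form of the classical nonoscillation property of compartmental systems \cite{MKO}, and we do not claim it as new.

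Sec.~\ref{sec:example} illustrates the argument on two links, and Sec.~\ref{sec:model} describes the model. The results are stated in Sec.~\ref{sec:results} and proved in Sec.~\ref{sec:proofs}. Sec.~\ref{sec:conclusion} closes with open questions.

We use the following notation. For a vector $x$ and a set of indices $S$, put $x_S:=\sum_{e\in S}x_e$, and let $x|_S$ be the restriction of $x$ to $S$. We write $[a]^+:=\max\{a,0\}$ and $\sat(a):=\min\{1,[a]^+\}$, and $\ind[\,\cdot\,]$ for an indicator. A network is a finite directed multigraph $\G=(\V,\E)$ without self-loops, in which link $e$ has tail $\sigma_e$ and head $\tau_e$.

\section{A motivating example}
\label{sec:example}

Two parallel links, each with capacity $3$ and an infinite buffer, join an origin with inflow $4$ to a destination. Their densities obey
\[
\dot\rho_1=p(\rho)-f_1(\rho_1),\qquad \dot\rho_2=4-p(\rho)-f_2(\rho_2).
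\]
The outflow $f_1$ interpolates linearly the points $(0,0)$, $(1,3)$, $(3,1)$, $(4,3)$ and equals $3$ afterwards, while
\[
f_2(\rho_2)=\min\{\rho_2,3\},\qquad p(\rho)=\min\big\{4,\,[\,3-\rho_1+|\rho_2-3|\,]^+\big\}.
\]
Link $1$ thus suffers a drop in outflow at intermediate densities, and link $2$ initially attracts more traffic as it fills. Both features violate monotonicity. On the square $[1,3]^2$ the equations reduce to $\dot\rho_1=2-\rho_2$ and $\dot\rho_2=\rho_1-2$. Every circle with center $(2,2)$ and radius in $(0,1]$ is a periodic orbit, so no equilibrium is globally attractive.

The network is nevertheless stable. Consider
\[
V(\rho)=\max\{0,\ \rho_1-10,\ \rho_2-10,\ \rho_1+\rho_2-14\}.
\]
If the second term attains the maximum, then $\rho_1\ge10$ and $\rho_2\le4$, so that $p=0$ and $\dot\rho_1=-3$. If the third does, then likewise $p=4$ and $\dot\rho_2=-3$. If the fourth does, then both densities are at least $4$, and $\dot\rho_1+\dot\rho_2=-2$. Hence every trajectory enters the pentagon $\{\rho\ge0:V(\rho)=0\}$ and stays there.

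This computation involves only states in which a density is large. We shall see that suitable thresholds exist in every network, however slowly the policy approaches its limiting behavior.

\section{Dynamical flow networks with admissible routing}
\label{sec:model}

Let $\E_v^+$ be the set of links with tail $v$, and let $\D:=\{v:\E_v^+=\emptyset\}$ be the set of destinations. Each node $v$ of a set of origins $\Or\subseteq\V\setminus\D$ receives an external inflow $\lambda_v\ge0$, and $\lambda_v:=0$ for the other nodes. Link $e$ has a flow capacity $C_e\in(0,\infty)$ and a buffer capacity $B_e\in(0,\infty]$. Inflows and capacities are constant except in Sec.~\ref{sec:varying}, where capacities may also vanish at times.

\begin{assumption}
\label{ass:path}
The set $\E$ is nonempty, and a destination can be reached from every node.
\end{assumption}

This assumption is in force throughout. A \emph{cut} is a nonempty set $\U\subseteq\V\setminus\D$. Put
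\[
\E_\U^+:=\{e:\sigma_e\in\U\},\qquad
\partial_\U^+:=\{e\in\E_\U^+:\tau_e\notin\U\},\qquad
C_\U:=\sum_{e\in\partial_\U^+}C_e,
\]
with $C_\emptyset:=0$. With $\U$ ranging over the cuts, define
\[
\Delta:=\max_\U\{\lambda_\U-C_\U\},\qquad
\M:=\argmax_\U\{\lambda_\U-C_\U\},\qquad
\U^*:=\bigcup_{\U\in\M}\U,\qquad
\mu^*:=\lambda_\V-[\Delta]^+.
\]
By the max-flow min-cut theorem, $\mu^*$ is the value of a maximum static flow to $\D$ when each origin $v$ supplies at most $\lambda_v$.

A \emph{sender} is an origin or a link. For an origin $v$, put $\E_v:=\E_v^+$. For a link $e$, put $\E_e^+:=\E_{\tau_e}^+$ if $\tau_e\notin\D$, and $\E_e^+:=\{w\}$ otherwise, where the symbol $w\notin\E$ denotes the exterior. In both cases put $\E_e:=\{e\}\cup\E_e^+$. A flow matrix $F$ specifies a flow $F_{ik}\ge0$ from each sender $i$ to each $k\in\E_i^+$, and its other entries are zero. With $F_i^\out:=\sum_kF_{ik}$, it is \emph{feasible} at the density vector $\rho$ if
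\begin{equation}
\label{eq:feasible}
F_v^\out=\lambda_v\quad(v\in\Or),\qquad
F_e^\out\le C_e\quad(e\in\E),\qquad
F_e^\out=0\ \text{ if }\rho_e=0.
\end{equation}
The densities evolve in $\R:=\prod_e[0,B_e)$ according to
\begin{equation}
\label{eq:dynamics}
\dot\rho=y(F),\qquad y_e(F):=\sum_iF_{ie}-F_e^\out .
\end{equation}

Let $\ov\R:=\prod_e[0,B_e]$, where $[0,\infty]$ carries its usual compact topology. The set of links \emph{congested} at $x\in\ov\R$ is $\B(x):=\{e\in\E:x_e=B_e\}$. A sender $i$ is \emph{blocked} at $x$ if $\E_i\subseteq\B(x)$. In particular, a link that ends at a destination is never blocked. The \emph{boundary conditions} require, of a sender $i$ that is not blocked at $x$, that
\begin{align}
i\in\B(x)\quad&\Longrightarrow\quad F_i^\out=C_i, \tag{B1}\label{B1}\\
k\in\E_i^+\cap\B(x)\quad&\Longrightarrow\quad F_{ik}=0. \tag{B2}\label{B2}
\end{align}
Let $\R_i^\bullet$ be the set of local vectors $x^i:=x|_{\E_i\cap\E}$, with $x\in\ov\R$, at which $i$ is not blocked.

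\begin{definition}
\label{def:distributed}
A \emph{local rule} for a sender $i$ is a continuous map $f^i=(f_{ik})_{k\in\E_i^+}$ on $\R_i^\bullet$, with nonnegative entries, that satisfies the constraints \eqref{eq:feasible} on $i$. It is \emph{admissible} if it satisfies \eqref{B1} and \eqref{B2} on $\R_i^\bullet$. It is \emph{locally Lipschitz} if it is Lipschitz near each point of $\R_i^\bullet$ with finite entries. It is \emph{monotone} if it is locally Lipschitz, $f_{ik}$ is nondecreasing in $x_j$ for $j\ne k$, and $f_i^\out:=\sum_kf_{ik}$ is nonincreasing in $x_j$ for $j\ne i$.

A \emph{distributed policy} assigns an admissible local rule to each sender and sets $F_{ik}=f_{ik}(\rho^i)$. It is locally Lipschitz, or monotone, if all its rules are.
\end{definition}

Monotone distributed policies are the ones studied in \cite{CLS}. Most of our results hold for a wider class, in which the state need not determine the flows.

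\begin{definition}
\label{def:admissible}
A \emph{policy} is a set $\Pol$ of quadruples $(\lambda,C,\rho,F)$ such that $(\lambda,C)$ ranges over a bounded set, $\rho\in\R$, and \eqref{eq:feasible} holds. Let $\ov\Pol$ be its closure, with the third component taken in $\ov\R$. This closure is compact. The policy is \emph{admissible} if, at every $(\lambda,C,x,F)\in\ov\Pol$, all senders that are not blocked at $x$ satisfy \eqref{B1} and \eqref{B2}. It is \emph{non-saturating} if, at every point of $\ov\Pol$, $x_e<B_e$ implies $F_e^\out<C_e$.
\end{definition}

For constant inflows and capacities, the first two components are the same throughout $\Pol$. By continuity, a distributed policy is admissible. A monotone distributed policy is non-saturating exactly when $f_e^\out<C_e$ on $\R$ for all $e$. This inequality is the only use made of strong monotonicity in the treatment of the case $\Delta=0$ in \cite[Theorem~1]{CLS}.

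A \emph{trajectory} of $\Pol$ is a Lipschitz function $\rho:[0,\kappa)\to\R$, together with a measurable $F(\cdot)$, such that $(\lambda(t),C(t),\rho(t),F(t))\in\Pol$ and \eqref{eq:dynamics} hold for almost every $t$. We require that either $\kappa=\infty$, or $\kappa<\infty$ and $\rho(\kappa^-)\notin\R$. Thus $\kappa$ is the first time at which a buffer fills up. For policies given by local rules, Peano's theorem provides a trajectory from every initial state. Our results apply to every trajectory and do not require uniqueness. The mass delivered during $[s,t]$ is
\begin{equation}
\label{eq:delivered}
D(s,t):=\int_s^t\sum_{e\in\E}F_{ew}(r)\,dr=\int_s^t\lambda_\V\,dr-\rho_\E(t)+\rho_\E(s).
\end{equation}

\begin{example}
\label{ex:weights}
Let $\gamma_e:[0,B_e]\to[0,1]$ be continuous, with $\gamma_e(0)=1$, and vanish exactly at $B_e$. Writing $\gamma_e$ for $\gamma_e(\rho_e)$, let $\Pol$ consist of the flows
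\[
F_{ek}=\frac{C_e(1-\gamma_e)\,a_{ek}\gamma_k}{\gamma_e+\sum_{j\in\E_e^+}a_{ej}\gamma_j}\ \ (\tau_e\notin\D),\qquad
F_{ew}=C_e(1-\gamma_e)\ \ (\tau_e\in\D),\qquad
F_{vk}=\frac{\lambda_v\,a_{vk}\gamma_k}{\sum_{j\in\E_v^+}a_{vj}\gamma_j},
\]
for all weights $a_{ik}$ in a fixed compact subinterval of $(0,\infty)$. Near a state at which a sender is not blocked, its denominator stays away from zero. Hence $\Pol$ is admissible, and for constant capacities it is non-saturating. Unit weights and decreasing $\gamma_e$ give policies of the form in \cite[Example~1]{CLS}. Here the $\gamma_e$ need not be monotone, and an adversary may vary the weights along a trajectory.

If all buffers are infinite, each sender may also replace the downstream densities by nonnegative estimates with uniformly bounded error. Admissibility is preserved, because such an estimate tends to infinity exactly when the true density does. Since densities change at bounded speed, this covers bounded measurement delays of any size.
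\end{example}

\section{Main results}
\label{sec:results}

The first theorem extends the dichotomy of \cite[Theorem~1]{CLS} to all admissible policies, and adds a throughput guarantee that is valid on both sides of it.

\begin{theorem}
\label{thm:main}
Consider a network with constant inflows and capacities, arbitrary buffer capacities $B_e\in(0,\infty]$, and an admissible policy.
\begin{enumerate}
\item[(i)] Let $\Delta<0$, and put $\eta:=\min\{-\Delta,\min_eC_e\}$. Then every trajectory has $\kappa=\infty$. There is a compact convex forward invariant polytope $\K\subset\R$ such that every trajectory satisfies
\[
\rho(t)\in\K\qquad\text{for all }t\ge2\rho_\E(0)/\eta.
\]
If the policy is distributed, $\K$ contains an equilibrium. If it is also monotone, every trajectory converges to an equilibrium.

\item[(ii)] Let $\Delta\ge0$. On every trajectory, $\sup_{t<\kappa}\rho_e(t)<B_e$ for each link $e$ with no endpoint in $\U^*$. If $\Delta>0$, or if the policy is non-saturating, then for every trajectory there is a cut $\U$ with $\lambda_\U\ge C_\U$ such that
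\begin{equation}
\label{eq:congested}
\lim_{t\uparrow\kappa}\rho_e(t)=B_e\qquad\text{for all }e\in\E_\U^+.
\end{equation}
If moreover $\kappa=\infty$, then \eqref{eq:congested} holds for every inclusion-minimal $\U\in\M$.

\item[(iii)] For any value of $\Delta$ and every $\eps>0$, there is $K_\eps<\infty$ such that every trajectory satisfies
\begin{equation}
\label{eq:service}
D(s,t)\ge(\mu^*-\eps)(t-s)-K_\eps,\qquad0\le s\le t<\kappa.
\end{equation}
If $\kappa=\infty$, then $D(0,t)/t\to\mu^*$ and $\rho_\E(t)/t\to[\Delta]^+$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The policy of Sec.~\ref{sec:example} is distributed, so convergence in (i) can fail without monotonicity. Non-saturation cannot be omitted from (ii) when $\Delta=0$: on a single link with $\lambda=C=1$, an infinite buffer, and outflow $\sat(\rho)$, all trajectories are bounded.
\end{remark}

The second theorem shows that the boundary conditions cannot be relaxed for a local rule that is meant to work in every network.

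\begin{theorem}
\label{thm:converse}
Fix a sender $i$, which is either an origin with a given positive inflow or a link with given $C_i$ and $B_i$. Fix also the number and the buffer capacities of its downstream links. For a local rule $f^i$, the following are equivalent.
\begin{enumerate}
\item[(a)] The rule $f^i$ is admissible.
\item[(b)] In every network with $\Delta<0$ in which such a sender uses $f^i$ and all other senders use admissible local rules, every trajectory remains in a compact subset of $\R$.
\end{enumerate}
If (a) fails, then (b) fails in a network in which all the other rules are monotone.
\end{theorem}

\subsection{Overload behavior with finite buffer capacities}

When finite and infinite buffers coexist, an overload need not fill any buffer in finite time, since the excess may accumulate in the infinite ones. The next result decides when it does. The answer depends neither on the policy, within the stated class, nor on the initial state.

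\begin{proposition}
\label{prop:finite}
Consider constant inflows and capacities and a locally Lipschitz distributed policy. A trajectory has $\kappa<\infty$ if and only if there is a cut $\U$ such that
\begin{equation}
\label{eq:finitecut}
\lambda_\U>C_\U\qquad\text{and}\qquad B_e<\infty\ \text{ for all }e\in\E_\U^+.
\end{equation}
In that case, some cut satisfies both \eqref{eq:congested} and \eqref{eq:finitecut}.
\end{proposition}

\subsection{Time-varying networks with infinite buffer capacities}
\label{sec:varying}

Let now $\lambda(t)$ and $C(t)$ be nonnegative, bounded, and measurable. They have \emph{uniform means} $(\bar\lambda,\bar C)$ if their averages over $[s,s+T]$ converge to $(\bar\lambda,\bar C)$ as $T\to\infty$, uniformly in $s\ge0$. Periodic and almost periodic functions have this property.

\begin{proposition}
\label{prop:varying}
Let all buffers be infinite, and let $\rho$ be a trajectory of an admissible policy $\Pol$.
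\begin{enumerate}
\item[(i)] Suppose that $\xi\ge0$ and $\eta>0$ satisfy
\begin{equation}
\label{eq:burst}
\int_s^t(\lambda_\U-C_\U)\,dr\le\xi-\eta(t-s),\qquad
\int_s^tC_e\,dr\ge\eta(t-s)-\xi
\end{equation}
for all cuts $\U$, all links $e$, and $0\le s\le t$. Then $\rho_\E(t)\le[\rho_\E(0)-\eta t/2]^++K$, where $K$ depends only on $\Pol$, $\xi$, and $\eta$.

\item[(ii)] Suppose that uniform means exist, with $\bar C_e>0$ for all $e$, and compute $\Delta$, $\M$, $\U^*$, and $\mu^*$ from them. Then $D(0,t)/t\to\mu^*$. If $\Delta<0$, all densities are bounded. If $\Delta\ge0$, the densities of the links with no endpoint in $\U^*$ are bounded. If $\Delta>0$ and $\U\in\M$ is inclusion-minimal, then $\rho_e(t)\to\infty$ for all $e\in\E_\U^+$.
\end{enumerate}
\end{proposition}

\begin{remark}
Under any policy, $\rho_\E(t)\ge\int_s^t(\lambda_\U-C_\U)\,dr$. Hence boundedness requires the first inequality in \eqref{eq:burst} with $\eta=0$ and some $\xi$. A condition on long-run averages alone, as suggested without proof in \cite[Remark~4]{CLS}, does not ensure boundedness. For example, feed a single link of capacity $1$ at rate $2$ on the intervals $[n^3,n^3+n]$, $n\ge1$, and at rate $0$ otherwise. The average inflow is zero, but the density is unbounded.
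\end{remark}

\section{Proofs}
\label{sec:proofs}

We first construct the thresholds, by an argument that does not involve the dynamics. We then estimate the drift of a set of links near congested states, and combine the two ingredients.

\subsection{A separation principle for subset sums}

For nonempty $L\subseteq\E$, let $\R_L$ and $\ov\R_L$ be the projections of $\R$ and $\ov\R$ on the coordinates in $L$. For $S\subseteq L$, define the face
\[
\Phi_S:=\{x\in\ov\R_L:\ x_e=B_e\text{ if and only if }e\in S\}.
\]
Given $h:2^L\to\RR$ and $\xi\ge0$, call $S$ \emph{$\xi$-active} at $x\in\R_L$ if
\[
x_S-h(S)\ge x_T-h(T)-\xi\qquad\text{for all }T\subseteq L.
\]
A $0$-active set is simply called \emph{active}.

\begin{lemma}
\label{lem:separation}
For each $S\subseteq L$, let $N_S$ be an open subset of $\ov\R_L$ containing $\Phi_S$. Let $x^\circ\in\R_L$ and $\xi\ge0$, with $\xi=0$ unless all buffers in $L$ are infinite. Then there is $h:2^L\to\RR$, with $h(\emptyset)=0$, such that
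\begin{enumerate}
\item[(a)] $h(S)\ge x^\circ_S$ for all $S\subseteq L$, and $h(\{e\})<B_e$ for all $e\in L$;
\item[(b)] if $S$ is $\xi$-active at $x\in\R_L$, then $x\in N_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\ge1$, put $\theta_e(a):=a$ if $B_e=\infty$, and $\theta_e(a):=B_e-1/a$ otherwise. The sets
\[
X_S(a,b):=\{x\in\ov\R_L:\ x_e\ge\theta_e(b)\text{ for }e\in S,\ \ x_e\le\theta_e(a)\text{ for }e\in L\setminus S\}
\]
are compact and decrease with $b$, and their intersection over $b$ lies in $\Phi_S$. Hence, for each $a\ge1$, there is $\Gamma(a)\ge a$ such that $X_S(a,\Gamma(a))\subseteq N_S$ for all $S$.

Let $\nu-1$ be the number of finite buffers in $L$, and put $c:=\nu+\xi$ and $R:=\nu(|L|+1)$. Choose $a_R\ge1$ with $\theta_e(a_R)\ge x_e^\circ$ for all $e\in L$, and define $a_0>a_1>\dots>a_R$ by
\[
a_r:=\Gamma(a_{r+1}+c)+c,\qquad r=R-1,\dots,0.
\]
If $S$ has $p$ links with finite buffer and $q$ links with infinite buffer, set
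\[
h(S):=\sum_{e\in S:\,B_e<\infty}B_e\ -\ \sum_{j=1}^p\frac1{a_{\nu q+j}}\ +\ \sum_{j=1}^qa_{\nu j}.
\]
Then $h(S)\ge\sum_{e\in S}\theta_e(a_R)$ and $h(\{e\})<B_e$, which gives (a).

To prove (b), put $r:=\nu q+p$, so that $\nu q\le r<\nu(q+1)$. If $B_e<\infty$, then
\begin{align*}
h(S)-h(S\setminus\{e\})&=B_e-1/a_r &&\text{if }e\in S,\\
h(S\cup\{e\})-h(S)&=B_e-1/a_{r+1} &&\text{if }e\notin S.
\end{align*}
The sum of reciprocals in the definition of $h$ always lies in $[0,\nu]$. Therefore, if $B_e=\infty$, then
\begin{align*}
h(S)-h(S\setminus\{e\})&\ge a_{\nu q}-\nu\ge a_r-\nu &&\text{if }e\in S,\\
h(S\cup\{e\})-h(S)&\le a_{\nu(q+1)}+\nu\le a_{r+1}+\nu &&\text{if }e\notin S.
\end{align*}
Let $S$ be $\xi$-active at $x$, and recall that $\xi=0$ if $L$ has a finite buffer. Comparing $S$ with $S\setminus\{e\}$ gives $x_e\ge\theta_e(a_r-c)$ for $e\in S$. Comparing $S$ with $S\cup\{e\}$ gives $x_e\le\theta_e(a_{r+1}+c)$ for $e\in L\setminus S$. Since $a_r-c=\Gamma(a_{r+1}+c)$, it follows that $x\in N_S$.
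\end{proof}

\subsection{Drift near congested states}

For $S\subseteq\E$, define
\begin{equation}
\label{eq:g}
g(S):=\sum_{v\in\Or}\lambda_v\ind[\E_v\subseteq S]+\sum_{e\in\E}C_e\big(\ind[\E_e\subseteq S]-\ind[e\in S]\big),
\end{equation}
and let $\U(S):=\{v\in\V\setminus\D:\E_v^+\subseteq S\}$. A link $e\in S$ satisfies $\E_e\subseteq S$ exactly when $\tau_e\in\U(S)$. Consequently,
\begin{equation}
\label{eq:gcut}
g(S)=\lambda_{\U(S)}-C_{\U(S)}-\sum_{e\in S:\ \sigma_e,\tau_e\notin\U(S)}C_e .
\end{equation}
In particular, $g(\emptyset)=0$ and $g(\E_\U^+)=\lambda_\U-C_\U$ for every cut $\U$, and $\max_Sg(S)=[\Delta]^+$.

\begin{lemma}
\label{lem:g}
The function $g$ is supermodular, that is, $g(S)+g(T)\le g(S\cup T)+g(S\cap T)$. If $\Pol$ is admissible and $(\lambda,C,x,F)\in\ov\Pol$, then $y_S(F)\ge g(S)$ for all $S\subseteq\E$, with equality for $S=\B(x)$.
\end{lemma}

\begin{proof}
For fixed $A$, the function $S\mapsto\ind[A\subseteq S]$ is supermodular, and $S\mapsto\ind[e\in S]$ is modular. This gives the first claim. For the second, flows within $S$ cancel, so that
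\begin{equation}
\label{eq:balance}
y_S(F)=\sum_{i\notin S}\sum_{k\in S}F_{ik}-\sum_{i\in S}\sum_{k\notin S}F_{ik},
\end{equation}
where $i$ ranges over senders. An origin $v$ with $\E_v\subseteq S$ contributes $\lambda_v$ to the first sum. A link $i\in S$ contributes nothing to the second sum if $\E_i\subseteq S$, and at most $C_i$ otherwise. Hence $y_S(F)\ge g(S)$.

Now let $S=\B(x)$. Apart from the origins with $\E_v\subseteq S$, no sender outside $S$ is blocked, so by \eqref{B2} none of them sends flow to $S$. A link $i\in S$ with $\E_i\not\subseteq S$ is not blocked either, so by \eqref{B1} and \eqref{B2} it sends exactly $C_i$ out of $S$. This gives equality.
\end{proof}

The next lemma concerns a subset $L$ of the links, and makes no assumption on the densities in $L^c:=\E\setminus L$.

\begin{lemma}
\label{lem:drift}
Let $\Pol$ be admissible, $L\ne\emptyset$, $S\subseteq L$, and $\eps>0$. There is an open set $N_S\subseteq\ov\R_L$ containing $\Phi_S$ such that every $(\lambda,C,\rho,F)\in\Pol$ with $\rho|_L\in N_S$ satisfies
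\begin{equation}
\label{eq:drift}
y_S(F)<g(S\cup L^c)-g(L^c)+\eps,\qquad
y_{L\setminus S}(F)>g(L)-g(S)-\eps.
\end{equation}
\end{lemma}

\begin{proof}
The points of $\ov\Pol$ that violate one of the inequalities \eqref{eq:drift} form a compact set. Let $N_S$ be the complement of its projection on $\ov\R_L$. To check that $\Phi_S\subseteq N_S$, take $(\lambda,C,x,F)\in\ov\Pol$ with $x|_L\in\Phi_S$. Then $\B(x)=S\cup T$ for some $T\subseteq L^c$, and Lemma~\ref{lem:g} gives
\begin{align*}
y_S&=y_{S\cup T}-y_T\le g(S\cup T)-g(T)\le g(S\cup L^c)-g(L^c),\\
y_{L\setminus S}&=y_{L\cup T}-y_{S\cup T}\ge g(L\cup T)-g(S\cup T)\ge g(L)-g(S).
\end{align*}
So this point satisfies \eqref{eq:drift}.
\end{proof}

By \emph{thresholds for $(L,\eps)$} we mean a function $h$ obtained by applying Lemma~\ref{lem:separation} to the sets $N_S$ of Lemma~\ref{lem:drift}. Unless otherwise stated, we take $\xi=0$ and $x^\circ=0$. We are free to shrink $N_L$ beforehand to an arbitrarily small open neighborhood of $B|_L$, the only point of $\Phi_L$. Along a trajectory, put $\psi_S(t):=\rho_S(t)-h(S)$. For almost every $t$, every set $S$ that is $\xi$-active at $\rho(t)|_L$ satisfies
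\begin{align}
\dot\psi_S&\le g(S\cup L^c)-g(L^c)+\eps, \label{eq:upper}\\
\dot\psi_S-\dot\psi_L&\le g(S)-g(L)+\eps. \label{eq:lower}
\end{align}

We shall use two elementary facts about a maximum $Z$ of finitely many Lipschitz functions. First, for almost every $t$, $\dot Z(t)$ equals the derivative of each function that attains the maximum at $t$, because their difference has a minimum there. Second, if $Z\ge0$ and $\dot Z\le\gamma$ almost everywhere on $\{Z>0\}$, for some $\gamma\in\RR$, then
\begin{equation}
\label{eq:comparison}
Z(t)\le[Z(s)+\gamma(t-s)]^+,\qquad s\le t.
\end{equation}

Finally, we need some information on the maximizers of $g$.

\begin{lemma}
\label{lem:maximizers}
Let $C_e>0$ for all $e$, and let $S^*$ be the union of the maximizers of $g$.
\begin{enumerate}
\item[(a)] For every nonempty $S\subseteq\E\setminus S^*$, one has $g(S\cup S^*)<g(S^*)$.
\item[(b)] If $\Delta<0$, then $g(S)\le-\min\{-\Delta,\min_eC_e\}$ for $S\ne\emptyset$, so that $S^*=\emptyset$. If $\Delta\ge0$, then every link in $S^*$ has an endpoint in $\U^*$.
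\item[(c)] If $\Delta\ge0$ and $\U\in\M$ is inclusion-minimal, then $g(S)<\Delta=g(\E_\U^+)$ for every nonempty $S\subsetneq\E_\U^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
By supermodularity, a union of maximizers is a maximizer. Thus $S^*$ is the largest one, which proves (a). Let $S\ne\emptyset$. By \eqref{eq:gcut}, $g(S)\le-\min_eC_e$ if $\U(S)=\emptyset$, and $g(S)\le\Delta$ otherwise. If $\Delta\ge0$ and $g(S)=\Delta$, the same formula shows that $\U(S)\in\M$ and that every link of $S$ has an endpoint in $\U(S)$. This proves (b). It also proves (c), because $S\subsetneq\E_\U^+$ implies $\U(S)\subsetneq\U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: the links outside $S^*$.}
Let $L:=\E\setminus S^*$, and assume that $L\ne\emptyset$. By Lemma~\ref{lem:maximizers}(a), there is $\eta>0$ such that $g(S\cup S^*)-g(S^*)\le-\eta$ for all nonempty $S\subseteq L$. When $\Delta<0$, Lemma~\ref{lem:maximizers}(b) shows that $L=\E$ and that $\eta$ can be taken as in the theorem. Take thresholds for $(L,\eta/2)$, and let $V:=\max_{S\subseteq L}\psi_S\ge0$. If $V>0$, the active sets are nonempty. Hence \eqref{eq:upper} and \eqref{eq:comparison} give
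\begin{equation}
\label{eq:decay}
V(t)\le[V(s)-\eta(t-s)/2]^+,\qquad0\le s\le t<\kappa.
\end{equation}
With the choice $x^\circ=\rho(0)|_L$ we have $V(0)=0$, so that $V\equiv0$. Thus $\rho_e(t)\le h(\{e\})<B_e$ for all $e\in L$ and $t<\kappa$. By Lemma~\ref{lem:maximizers}(b), this proves that $\kappa=\infty$ in (i), as well as the first claim of (ii).

For $\Delta<0$, choose instead $x^\circ=0$, so that $h$ does not depend on the trajectory. Let
\[
\K:=\{x\in\RR_+^\E:\ x_S\le h(S)\text{ for all }S\subseteq\E\}.
\]
By Lemma~\ref{lem:separation}(a), this is a nonempty compact polytope contained in $\R$, and $V(0)\le\rho_\E(0)$. Forward invariance and the bound on the entrance time follow from \eqref{eq:decay}.

\smallskip
\emph{Step 2: existence of an equilibrium.}
Let $\Delta<0$ and let the policy be distributed. Write $y(x)$ for its vector field, which is continuous on $\K$. If $x\in\K$ and $x_S=h(S)$ with $S\ne\emptyset$, then $S$ is active, so $y_S(x)<0$ by \eqref{eq:drift}. If $x_e=0$, then $y_e(x)\ge0$ by \eqref{eq:feasible}. Hence $x+\delta y(x)\in\K$ for all small $\delta>0$.

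Let $\Pi$ be the Euclidean projection onto $\K$. By Brouwer's theorem, $x^*=\Pi(x^*+y(x^*))$ for some $x^*\in\K$. This means that $y(x^*)\cdot(z-x^*)\le0$ for all $z\in\K$. Taking $z=x^*+\delta y(x^*)$ gives $y(x^*)=0$.

\smallskip
\emph{Step 3: a congested cut when $\kappa<\infty$.}
This step follows the reasoning of \cite[Lemma~4]{CLS}. The limit $x:=\rho(\kappa^-)$ has finite entries, and $S:=\B(x)$ is nonempty. Suppose that $g(S)<0$. Then Lemma~\ref{lem:drift}, with $L=\E$ and $\eps=-g(S)$, shows that $\rho_S$ decreases near $\kappa$. This is impossible, since $\rho_S(t)<B_S=\rho_S(\kappa^-)$. So $g(S)\ge0$. By \eqref{eq:gcut}, $\U:=\U(S)$ is a cut with $\lambda_\U\ge C_\U$. It satisfies \eqref{eq:congested} because $\E_\U^+\subseteq S$.

\smallskip
\emph{Step 4: a congested cut when $\kappa=\infty$.}
Assume that $\Delta>0$, or that $\Delta=0$ and the policy is non-saturating. Let $\U\in\M$ be inclusion-minimal, and put $L:=\E_\U^+$. By Lemma~\ref{lem:maximizers}(c), there is $\eta>0$ such that $g(S)-g(L)\le-\eta$ for all $S\subsetneq L$, with the exception of $S=\emptyset$ when $\Delta=0$.

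Let $N$ be any open neighborhood of $B|_L$ in $\ov\R_L$. Take thresholds for $(L,\eta/2)$ with $N_L\subseteq N$, and define
\[
W:=\max_{S\subseteq L}\{\psi_S-\psi_L\}\ge0.
\]
At almost every time with $W>0$, we have $\dot W=\dot\psi_S-\dot\psi_L$ for an active set $S\ne L$. Outside the exceptional case, \eqref{eq:lower} gives $\dot W\le-\eta/2$.

In the exceptional case the empty set is active, so $\rho_e\le h(\{e\})<B_e$ for all $e\in L$. Fix a link $e\in\partial_\U^+$, which exists by Assumption~\ref{ass:path}. By non-saturation, $C_e-F_e^\out$ is bounded below by some $\eta'>0$ on the compact set of points of $\ov\Pol$ with $x_e\le h(\{e\})$. Hence, by \eqref{eq:balance},
\[
\dot W=-\dot\rho_L\le-\lambda_\U+\sum_{j\in\partial_\U^+}F_j^\out\le-\lambda_\U+C_\U-\eta'=-\eta'.
\]

By \eqref{eq:comparison}, $W(t)=0$ for all large $t$. At those times $L$ is active, so $\rho(t)|_L\in N$ by Lemma~\ref{lem:separation}(b). Since $N$ was arbitrary, \eqref{eq:congested} follows. This completes the proof of (ii).

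\smallskip
\emph{Step 5: throughput.}
Take thresholds for $(\E,\eps)$, and let $V:=\max_S\psi_S$. By \eqref{eq:upper}, $\dot V\le[\Delta]^++\eps$ almost everywhere. Since $\rho_\E-h(\E)\le V\le\rho_\E$, we obtain
\[
\rho_\E(t)-\rho_\E(s)\le([\Delta]^++\eps)(t-s)+h(\E).
\]
By \eqref{eq:delivered}, this is \eqref{eq:service} with $K_\eps=h(\E)$. On the other hand, Lemma~\ref{lem:g} gives $\rho_\E(t)\ge\rho_{S^*}(t)\ge[\Delta]^+t$. As $\eps$ is arbitrary, both limits in (iii) follow.

\smallskip
\emph{Step 6: convergence under monotonicity.}
Let $\Delta<0$ and let the policy be distributed and monotone. The Jacobian of $y$ has, almost everywhere, nonnegative off-diagonal entries and nonpositive column sums. Therefore the semiflow $\phi^t$ preserves the componentwise order and does not increase $l_1$ distances; see \cite[Lemma~1]{CLS} and \cite[Theorem~6]{Como}.

Let $\Omega\subseteq\K$ be the $\omega$-limit set of a trajectory. It is nonempty and compact, and $\phi^t(\Omega)=\Omega$. Every forward orbit in $\Omega$ is dense in $\Omega$, as in \cite{DS}. Indeed, for $x,x'\in\Omega$ there are $t_n,s_n\ge0$ with $\rho(t_n)\to x$ and $\rho(t_n+s_n)\to x'$, and nonexpansiveness gives $\phi^{s_n}(x)\to x'$.

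Let $z\in\R$ be the componentwise supremum of $\Omega$. Order preservation and $\phi^t(\Omega)=\Omega$ give $\phi^t(z)\ge z$. Let $x$ minimize the total mass on $\Omega$, and write $x=\phi^t(x')$ with $x'\in\Omega$. Then
\[
\phi^t(z)_\E-x_\E=\|\phi^t(z)-\phi^t(x')\|_1\le z_\E-x'_\E\le z_\E-x_\E.
\]
Hence $\phi^t(z)=z$ for all $t$, and $y(z)=0$.

Fix a link $e$. Since $y_e$ is locally Lipschitz and nondecreasing in the other coordinates, there is $\ell$ such that $y_e(x)\le\ell(z_e-x_e)$ on $\Omega$. Along orbits in $\Omega$, the function $u:=z_e-x_e\ge0$ thus satisfies $\dot u\ge-\ell u$. It vanishes at some point of $\Omega$, hence on a backward orbit of that point in $\Omega$, and hence on the $\alpha$-limit set of that orbit. The latter set contains a forward orbit, which is dense in $\Omega$. So $x_e=z_e$ on $\Omega$. As $e$ was arbitrary, $\Omega=\{z\}$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

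Theorem~\ref{thm:main}(i) shows that (a) implies (b). Conversely, suppose that $f^i$ violates a boundary condition at $x\in\R_i^\bullet$. By continuity, there are $m>0$ and numbers $0\le\alpha_j<\beta_j<B_j$, for $j\in\E_i\cap\E$, with the following property. Let $X$ be the product of the intervals $[\alpha_j,\beta_j]$ for $x_j<B_j$ and $[\alpha_j,B_j]$ for $x_j=B_j$. Then one of two cases occurs:
\begin{enumerate}
\item[1)] $i$ is a link, $x_i=B_i$, and $f_i^\out\le C_i-2m$ on $X$;
\item[2)] there is a downstream link $k$ with $x_k=B_k$ and $f_{ik}\ge2m$ on $X$.
\end{enumerate}
Let $M:=C_i$ if $i$ is a link, and $M:=\lambda_i$ if it is an origin. Let every downstream link $j$ end at a destination and use the monotone admissible rule
\[
f_{jw}=C_j\sat\Big(\frac{\rho_j-\alpha_j}{\beta_j-\alpha_j}\Big).
\]
Take $C_j:=M+1$, except that $C_k:=m$ in case 2. Start from $\rho_j(0)=\alpha_j$ for all $j\in\E_i\cap\E$. Each downstream density then remains at least $\alpha_j$. It also remains at most $\beta_j$, except for $j=k$ in case 2.

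In case 1, let $i$ be the only link leaving an origin with inflow $C_i-m$. The rule of this origin is constant, and its boundary conditions are vacuous. Every cut containing the origin has capacity at least $C_i$, and any other cut has zero inflow, so $\Delta<0$. The local vector stays in $X$, and $\dot\rho_i\ge m$ on $[0,\kappa)$.

In case 2, suppose first that $i$ is an origin. The network is then already specified. Since $i$ is not blocked at $x$, it has a downstream link other than $k$, so $\Delta<0$. The local vector stays in $X$, and $\dot\rho_k\ge m$ on $[0,\kappa)$.

Suppose finally that $i$ is a link in case 2. Let its tail be an origin with inflow $C_i$. Add a link $b$ from this origin to a destination, with $B_b=\infty$, $C_b=C_i+1$, outflow $C_b\sat(\rho_b)$, and $\rho_b(0)=0$. Then $\Delta<0$, and $\rho_b\le1$ at all times. Let the origin send the fraction
\[
\sat\Big(\frac{[\beta_i-\rho_i]^+}{\beta_i-\alpha_i}+[\rho_b-1]^+\,\omega(\rho_i)\Big)
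\]
of its inflow to $i$ and the rest to $b$. Here $\omega(\rho_i):=B_i-\rho_i$ if $B_i<\infty$, and $\omega(\rho_i):=\exp(-\rho_i)$ otherwise. This fraction extends continuously to all points other than $(B_i,\infty)$. It equals $0$ when $\rho_i=B_i$ and $1$ when $\rho_b=\infty$, so the rule is admissible. It is also monotone. Since $\rho_b\le1$, the inflow to $i$ is $C_i$ when $\rho_i\le\alpha_i$ and zero when $\rho_i\ge\beta_i$. Hence $\rho_i$ stays in $[\alpha_i,\beta_i]$, the local vector stays in $X$, and again $\dot\rho_k\ge m$.

In every case some density grows at rate at least $m$ on $[0,\kappa)$. Either $\kappa<\infty$ or that density is unbounded, so (b) fails. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

If \eqref{eq:finitecut} holds, then by Lemma~\ref{lem:g} the mass on $\E_\U^+$ grows at rate at least $\lambda_\U-C_\U>0$. This mass is bounded, so $\kappa<\infty$.

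Conversely, let $\kappa<\infty$, and put $x:=\rho(\kappa^-)$ and $S:=\B(x)\ne\emptyset$. The entries of $x$ are finite, so all links in $S$ have finite buffers. In \eqref{eq:balance}, a sender that is blocked at $x$ makes a contribution independent of the state: $\lambda_v$ for an origin $v$, and zero for a link. The rules of the other senders are Lipschitz near $x$. Thus $y_S$ extends to a Lipschitz function on a neighborhood of $x$ in $\ov\R$. By the computation in Lemma~\ref{lem:g}, this function equals $g(S)$ at the points whose set of congested links is $S$.

For $t$ close to $\kappa$, compare $\rho(t)$ with the point obtained from it by raising $\rho_e(t)$ to $B_e$ for all $e\in S$. This shows that $u:=B_S-\rho_S>0$ satisfies
\[
\dot u\ge-g(S)-\ell u
\]
for some constant $\ell$. If $g(S)\le0$, Gronwall's inequality contradicts $u(\kappa^-)=0$. Hence $g(S)>0$. By \eqref{eq:gcut}, $\U(S)$ is a cut that satisfies both \eqref{eq:congested} and \eqref{eq:finitecut}. \qed

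\subsection{Proof of Proposition~\ref{prop:varying}}

Since the buffers are infinite and the flows are bounded, $\kappa=\infty$. Let $g_t$ be the function \eqref{eq:g} for $(\lambda(t),C(t))$. Fix a nonempty $L\subseteq\E$ and a reference set $S_0\in\{\emptyset,L\}$. For $S\subseteq L$ with $S\ne S_0$, put
\[
d_S(t):=\begin{cases}
g_t(S\cup L^c)-g_t(L^c)&\text{if }S_0=\emptyset,\\
g_t(S)-g_t(L)&\text{if }S_0=L.
\end{cases}
\]
Suppose that $\xi\ge0$ and $\gamma\in\RR$ satisfy
\begin{equation}
\label{eq:envelope}
\int_s^td_S\,dr\le\xi+\gamma(t-s)\qquad\text{for all }S\ne S_0\text{ and }0\le s\le t.
\end{equation}
Define $q_{S_0}:=0$ and, for $S\ne S_0$,
\[
q_S(t):=\max_{0\le s\le t}\int_s^t(d_S-\gamma)\,dr\ \in[0,\xi].
\]
This is a primitive of $d_S-\gamma$ minus its running minimum. It is therefore Lipschitz, and $\dot q_S\ge d_S-\gamma$ almost everywhere. Take thresholds for $(L,\eps)$ with this value of $\xi$, and let
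\[
Z:=\max_{S\subseteq L}\{\psi_S-\psi_{S_0}-q_S\}\ge0.
\]
A set that attains this maximum is $\xi$-active, and it differs from $S_0$ when $Z>0$. Thus \eqref{eq:upper} or \eqref{eq:lower} gives $\dot Z\le\gamma+\eps$ almost everywhere on $\{Z>0\}$, and
\begin{equation}
\label{eq:Z}
Z(t)\le[Z(0)+(\gamma+\eps)t]^+.
\end{equation}
When $S_0=\emptyset$, we have $Z(0)\le\rho_L(0)$ and $\rho_L\le Z+h(L)+\xi$, so that
\begin{equation}
\label{eq:Zmass}
\rho_L(t)\le[\rho_L(0)+(\gamma+\eps)t]^++h(L)+\xi.
\end{equation}

To prove (i), take $L=\E$ and $S_0=\emptyset$, and let $S\ne\emptyset$. By \eqref{eq:gcut}, $g_t(S)\le\lambda_{\U(S)}(t)-C_{\U(S)}(t)$ if $\U(S)\ne\emptyset$, and otherwise $g_t(S)\le-C_e(t)$ for any $e\in S$. So \eqref{eq:burst} implies \eqref{eq:envelope} with $\gamma=-\eta$, and \eqref{eq:Zmass} with $\eps=\eta/2$ is the claim.

To prove (ii), note that $d_S$ is linear in $(\lambda,C)$. It therefore has a uniform mean $\bar d_S$, which is its value at $(\bar\lambda,\bar C)$. Since $d_S$ is bounded, for every $\eps>0$ there is $\xi$ such that \eqref{eq:envelope} holds with $\gamma=\max_{S\ne S_0}\bar d_S+\eps$. We make three choices of $(L,S_0)$, with $S^*$ computed from the means.

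First take $L=\E$ and $S_0=\emptyset$. Then \eqref{eq:Zmass} gives $\limsup_t\rho_\E(t)/t\le[\Delta]^++2\eps$. Lemma~\ref{lem:g} gives $\rho_\E(t)\ge\int_0^tg_r(S^*)\,dr$, so that $\liminf_t\rho_\E(t)/t\ge[\Delta]^+$. As $\eps$ is arbitrary, \eqref{eq:delivered} yields $D(0,t)/t\to\mu^*$.

Next take $L=\E\setminus S^*$, if this set is nonempty, and $S_0=\emptyset$. By Lemma~\ref{lem:maximizers}(a), $\gamma+\eps<0$ for small $\eps$, so $\rho_L$ is bounded by \eqref{eq:Zmass}. Lemma~\ref{lem:maximizers}(b) then gives both boundedness claims.

Finally, let $\Delta>0$, let $\U\in\M$ be inclusion-minimal, and take $S_0=L=\E_\U^+$. By Lemma~\ref{lem:maximizers}(c), and because $\bar d_\emptyset=-\Delta<0$, we have $\gamma+\eps<0$ for small $\eps$. By \eqref{eq:Z}, $Z(t)=0$ for all large $t$. At those times $L$ is $\xi$-active, so $\rho(t)|_L\in N_L$. Since $N_L$ can be taken arbitrarily small, $\rho_e(t)\to\infty$ for all $e\in L$. \qed

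\section{Conclusion}
\label{sec:conclusion}

In the single-commodity model of \cite{CLS}, throughput optimality follows from the behavior of the routing policy at congested states. For continuous local rules that must work in every network, the two boundary conditions are also necessary. A policy can therefore be altered on any compact subset of $\R$, within the feasibility constraints, without shrinking its stability region. Such changes may create oscillations, and it remains to find conditions weaker than monotonicity that exclude them. Networks with several commodities appear to require a different argument, since their capacity is in general not described by cuts.

\begin{thebibliography}{99}

\bibitem{CLS}
G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, no.~1, 2015. Statement numbers refer to arXiv:1308.1993.

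\bibitem{LCS}
E.~Lovisari, G.~Como, and K.~Savla, ``Stability of monotone dynamical flow networks,'' in \emph{Proc. 53rd IEEE Conf. Decision and Control}, 2014, pp.~2384--2389.

\bibitem{Como}
G.~Como, ``On resilient control of dynamical flow networks,'' \emph{Annual Reviews in Control}, vol.~43, 2017. Statement numbers refer to arXiv:1701.03614.

\bibitem{NilssonCoogan}
G.~Nilsson and S.~Coogan, ``The strong integral input-to-state stability property in dynamical flow networks,'' arXiv:2111.09727.

\bibitem{NilssonComo}
G.~Nilsson and G.~Como, ``Generalized proportional allocation policies for robust control of dynamical flow networks,'' arXiv:1907.02045.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automat. Control}, vol.~37, no.~12, 1992.

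\bibitem{GT}
L.~Georgiadis and L.~Tassiulas, ``Optimal overload response in sensor networks,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, no.~6, 2006.

\bibitem{NZJ}
M.~Naghshvar, H.~Zhuang, and T.~Javidi, ``A general class of throughput optimal routing policies in multi-hop wireless networks,'' arXiv:0908.1273.

\bibitem{ABBS}
B.~Awerbuch, P.~Berenbrink, A.~Brinkmann, and C.~Scheideler, ``Simple routing strategies for adversarial systems,'' in \emph{Proc. 42nd IEEE Symp. Foundations of Computer Science}, 2001.

\bibitem{AKK}
E.~Anshelevich, D.~Kempe, and J.~Kleinberg, ``Stability of load balancing algorithms in dynamic adversarial systems,'' \emph{SIAM J. Comput.}, vol.~37, no.~5, 2008.

\bibitem{MKO}
H.~Maeda, S.~Kodama, and Y.~Ohta, ``Asymptotic behavior of nonlinear compartmental systems: Nonoscillation and stability,'' \emph{IEEE Trans. Circuits Syst.}, vol.~25, no.~6, 1978.

\bibitem{DS}
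C.~M.~Dafermos and M.~Slemrod, ``Asymptotic behavior of nonlinear contraction semigroups,'' \emph{J. Funct. Anal.}, vol.~13, 1973.

\end{thebibliography}

\end{document}
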